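# How many cyclic group and knapsack facets are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many facets of a master polyhedron are needed to approximate it within a factor $K$. For the master cyclic group polyhedron of order $n$ whose right-hand side generates the group, the answer is $2^{\Theta(n/K)}$ for all $K$ from 1 up to a constant multiple of $n/\log n$. Any polynomial number of facets therefore leaves a worst-case gap of $\Omega(n/\log n)$, although for prime $n$ the mixed integer cut alone has gap below $n$. For zero right-hand side and fixed $K\ge2$, the logarithm of the answer lies between $n^{\Omega(1/K)}$ and $n^{O((\log K)/K)}$. For the master knapsack covering polyhedron and fixed $0<\varepsilon\le1/16$, the answer for $K=1+\varepsilon$ is $n^{\Theta(1/\varepsilon)}$.

## 1. Introduction

### 1.1. Motivation

Take a row of an optimal simplex tableau for a pure integer program, keep the fractional parts, and multiply by a common denominator $n$. The non-basic variables then satisfy a congruence

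$$\sum_j a_jx_j\equiv r \pmod n. \tag{1.1}$$

Gomory [10] showed that all congruences with the same $n$ and $r$ are governed by one master polyhedron $P(C_{n,r})$. A table of its facets is a table of cutting planes for every such row.

The complete table is exponentially long [11]. Aráoz, Evans, Gomory and Johnson [2] therefore looked for the important facets, guided by the shooting experiment [12], and generated many of them from a few seeds and mappings. Their construction passes through the master equality knapsack polytope. This polytope is a facet of $P(C_{n+1,n})$, of the master covering polyhedron $P(G_n)$ and, once $x_n$ is set to zero, of $P(C_{n,0})$. Its own facets can be tilted into facets of all three.

How long must a table be if it is to replace one of these polyhedra? Let $\nu(P,K)$ be the least number of facets that, together with non-negativity, give a linear programming bound within a factor $K$ of the optimum over $P$ for every non-negative objective. Despite their common facet, the three polyhedra behave quite differently.

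1. If $\gcd(n,r)=1$, then $\nu(P(C_{n,r}),K)=2^{\Theta(n/K)}$ for $1\le K\le\beta n/\ln n$, where $\beta>0$ is an absolute constant. This includes $P(C_{n+1,n})$.
2. For fixed $K\ge2$ and large $n$, the number $\ln\nu(P(C_{n,0}),K)$ lies between $n^{\Omega(1/K)}$ and $n^{O((\log K)/K)}$. Quasi-polynomially many facets achieve $K=\ln n$, and cannot achieve $K=o(\log n/\log\log n)$.
3. For fixed $0<\varepsilon\le1$ and large $n$, we have $n^{1/(8\varepsilon)-1}\le\nu(P(G_n),1+\varepsilon)\le n^{1/\varepsilon+3}$.

So a table of polynomial length works for covering, while for a generating right-hand side it fails almost completely. In that case all the group facets obtainable from the seeds and mappings of [2], taken together, leave a gap of $\Omega(n/\log^2n)$. These statements concern a fixed table and the worst objective. They do not conflict with the shooting results, or with the fact that a single point can be separated by linear programming.

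The measure of strength is that of Goemans [9]. Shim, Chopra and Cao [19] gave a worst-case analysis of the effect of removing particular facets from the master knapsack polytope. Basu, Conforti, Di Summa and Zambelli [5] compared individual group cuts by the volume they cut off. Averkov, Basu and Paat [3] determined how many sides lattice-free sets must have to approximate continuous corner polyhedra. Faenza and Sanità [8] showed that 0-1 knapsack polytopes can need superpolynomially many inequalities for a close approximation in the original variables. For the master polyhedra considered here, we know of no earlier estimates of $\nu(P,K)$ with $K>1$.

### 1.2. Structure of paper

Section 2 defines the problems and gives four lemmas. Sections 3, 4 and 5 treat non-zero right-hand sides, zero right-hand side and covering. Each gives a lower bound and then an upper bound. The longer proof of a lemma used in section 4 is in appendix A. Appendix B summarizes the bounds and the gaps that remain between them.

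## 2. The master problems

### 2.1. Subadditive characterizations

Let $n\ge2$, and let $C_n=\{0,\dots,n-1\}$ be the cyclic group of order $n$. For $r\in C_n$, the master cyclic group problem has the constraints

$$\sum_{y=1}^{n-1}yx_y\equiv r\pmod n,\qquad x\ge0\text{ and integer},\quad x\ne0. \tag{$C_{n,r}$}$$

The master covering knapsack problem has the constraints

$$\sum_{y=1}^{n}yx_y\ge n,\qquad x\ge0\text{ and integer}. \tag{$G_n$}$$

We call the indices $y$ *items*, and often regard a solution as a list of items with repetitions. The convex hulls $P(C_{n,r})$ and $P(G_n)$ are polyhedra whose recession cone is the non-negative orthant.

A *valid inequality* will always have the form $cx\ge1$ with $c\ge0$, and we identify it with the function $c(y)$. A *facet* is a facet-defining inequality of this form. In the group problems we put $c(0)=0$. We need the following parts of the characterizations of Gomory [10] and Aráoz [1]; see theorems 2.1, 2.2, 7.1 and 7.2 of [2].

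**Theorem 2.1.** *Let $\pi$ be a facet. Then $0\le\pi\le1$, and the following hold.*

1. *For $P(C_{n,r})$ with $r\ne0$, $\pi$ is subadditive on $C_n$ and $\pi(r)=1$.*
2. *For $P(C_{n,0})$, $\pi$ is subadditive on $C_n$ and $\pi(y)+\pi(-y)=1$ for $y\ne0$.*
3. *For $P(G_n)$, $\pi$ is non-decreasing, $\pi(n)=1$, $\pi(\min\{y+z,n\})\le\pi(y)+\pi(z)$, and $\pi(y)+\pi(n-y)=1$ for $0<y<n$.*

Conversely, subadditivity shows that every non-negative function satisfying 1 or 2 is valid.

### 2.2. Approximation

**Definition 2.2.** *Let $K\ge1$. A family of valid inequalities for $P$ is a **$K$-approximation** if $Kx\in P$ for every $x\ge0$ that satisfies the family. The least such $K$ is the **gap** of the family. The least number of facets in a $K$-approximation is $\nu(P,K)$.*

This agrees with the description by objectives in section 1.1. The next lemma shows that allowing arbitrary valid inequalities changes the count by a factor of at most $n$.

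**Lemma 2.3 (domination).** *Let $\mathcal F$ be a finite family of valid inequalities. It is implied by non-negativity and at most $n|\mathcal F|$ facets. If for every facet $\pi$ some convex combination $c$ of members of $\mathcal F$ satisfies $c\le K\pi$, then $\nu(P,K)\le n|\mathcal F|$.*

*Proof.* For valid $c$, a basic optimal dual solution of $\min\{cx\mid x\in P\}$ derives $cx\ge1$ from non-negativity and at most $n$ facets. For the second statement, if $x\ge0$ satisfies $\mathcal F$, then $\pi(Kx)\ge cx\ge1$ for every facet $\pi$. □

### 2.3. Counting tools

We use Hoeffding's inequality [15]. An average of $N$ independent random variables, each with values in an interval of length $b$, exceeds its mean by $t$ or more with probability at most $e^{-2Nt^2/b^2}$. The same bound holds below the mean.

**Lemma 2.4 (pairs).** *Suppose there are $m\ge1$ disjoint pairs of distinct items, each pair being a solution. Suppose that whenever $S$ contains exactly one item from each pair and no other items, every solution using only items of $S$ has more than $8K$ terms. Then every $K$-approximation has at least $e^{m/8}$ members.*

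*Proof.* Let $x^S$ equal $8/m$ on $S$ and zero elsewhere. A point of $P$ supported on $S$ has coordinate sum greater than $8K$, so $Kx^S\notin P$. A $K$-approximation must therefore cut off every $x^S$.

Given a valid $c$, mark in each pair one item with $c(y)\ge1/2$. If $cx^S<1$, then $S$ contains fewer than $m/4$ marked items. For uniformly random $S$ this has probability at most $e^{-m/8}$. □

A bound of the following kind for the metric cone is due to Graham, Yao and Yao [13].

**Lemma 2.5 (vertices).** *A polytope in $R^m$ whose constraint rows are integer vectors of $\ell_1$-norm at most 3 has at most $32^m$ vertices.*

*Proof.* Write the constraints as $Ax\le b$. At each vertex, add up $m$ linearly independent tight rows. The resulting linear function is maximized only at that vertex. It is an integer vector of $\ell_1$-norm at most $3m$, and there are at most $2^m\binom{4m}{m}\le32^m$ such vectors. □

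For the rest of the paper let $\ell=\lfloor\log_2(2n)\rfloor$. Call $c\ge0$ *short-valid* if $\sum_ic(y_i)\ge1$ for every solution $y_1,\dots,y_h$ with $h\le\ell$. The bound on supports in the next proof is the exchange argument of [10] and [7].

**Lemma 2.6 (short).** *Let $P$ be $P(C_{n,0})$ or $P(G_n)$. Write $t\circ y$ for $ty\bmod n$ in the first case and for $\min\{ty,n\}$ in the second. If $c$ is short-valid, then*

$$c^*(y)=\max_{t=1,2,\dots}\frac{c(t\circ y)}{t}$$

*is valid. If $c\le K\pi$ for a facet $\pi$, then $c^*\le K\pi$.*

*Proof.* The last statement follows from $\pi(t\circ y)\le t\pi(y)$.

Let $x$ be a vertex of $P$. It is a componentwise minimal solution, so in the covering case $\sum_yyx_y<2n$. Suppose two different non-empty subsets of its support, with incidence vectors $u$ and $v$, have the same sum (in $C_n$ or in the integers, respectively). Then $x\pm(u-v)$ are both solutions, which is impossible. Hence a support of size $h$ satisfies $2^h-1\le2n-1$, and $h\le\ell$.

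If the elements $x_y\circ y$, for $y$ in the support, are all non-zero, they form a solution with at most $\ell$ terms. Then $c^*x\ge\sum_yc(x_y\circ y)\ge1$. Otherwise we are in the group case, and minimality shows that the support is a single item $y$. Then $c^*x\ge c(y)+c((x_y-1)\circ y)\ge1$. □

## 3. Non-zero right-hand side

Sections 3.1 and 3.2 give the two bounds. Section 3.3 applies them to the seeds and mappings of [2].

### 3.1. Many facets are needed

The construction chooses one number from each complementary pair in the middle third of an interval. This is a familiar way to produce many numerical semigroups with a given Frobenius number; see Backelin [4].

**Theorem 3.1 (group lower).** *There is an absolute constant $\beta>0$ with the following property. Let $r\ne0$ have order $q=n/\gcd(n,r)$ in $C_n$, and let $1\le K\le\beta q/\ln q$. Then every $K$-approximation of $P(C_{n,r})$ has at least $e^{n/(900K)}$ members.*

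*Proof.* Put $z=q/(16K)$, so that $z\ge(\ln q)/(16\beta)$. By the prime number theorem, the product of the primes in $(z,2z]$ is at least $e^{z/2}$ once $z$ is large. If $\beta$ is small enough, then $z\ge42$ and this product exceeds $q$. So some prime $p\in(z,2z]$ does not divide $q$.

The element $(n/q)p$ has order $q$, so an automorphism of $C_n$ takes $r$ to it. Automorphisms only permute coordinates. We may therefore assume

$$r\ge42,\qquad \frac{n}{16K}<r\le\frac{n}{8K}.$$

Take the pairs $\{y,r-y\}$ with $r/3<y<r/2$. There are $m\ge r/6-1\ge r/7$ of them. Let $S$ contain one item from each pair. One item of $S$ is smaller than $r$, two do not sum to $r$, and three or more sum to more than $r$. A solution using only $S$ therefore has integer sum at least $n+r$, and so has more than $n/r\ge8K$ terms. Lemma 2.4 gives the bound $e^{r/56}\ge e^{n/(900K)}$. □

### 3.2. A matching upper bound

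Only the small coefficients of a facet matter for a $K$-approximation. We show that the set of items carrying them can be encoded in $O(n/K+\log n)$ bits. The use of a large Fourier coefficient to confine such a set follows the rectification method of additive number theory, as in Green and Ruzsa [14].

We also need Kneser's theorem [16, chapter 4]. Let $A$ be a non-empty subset of a finite abelian group, let $kA$ be its $k$-fold sumset, and let $H$ be the stabilizer of $kA$. Then

$$|kA|\ge k|A+H|-(k-1)|H|.$$

**Theorem 3.2 (group upper).** *For all $r\ne0$ and $K\ge1$,*

$$\nu(P(C_{n,r}),K)\le n^5e^{112n/K}.$$

*Proof.* The functions in theorem 2.1(1) form a polytope of valid inequalities that contains every facet. It has at most $32^n$ vertices by lemma 2.5. If $K<8$, then $32^n\le e^{28n/K}$ and lemma 2.3 finishes the proof.

Let $K\ge8$ and $k=\lfloor K/8\rfloor\ge K/16$. Given a facet $\pi$, put

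$$A=\{y\in C_n\mid\pi(y)\le1/K\},$$

and let $H_1$ be the subgroup generated by $A$. If $r\notin H_1$, the indicator function of $C_n\setminus H_1$ is valid and is at most $K\pi$. There are at most $n$ such inequalities. From now on assume $r\in H_1$.

*1. Passing to a quotient.* Let $H_0$ be the stabilizer of $kA$. Since $0\in A$, we have $H_0\subseteq kA$, so $\pi\le1/8$ on $H_0$. Put $\Gamma=H_1/H_0$ and $m=|\Gamma|$, and use bars for images in $\Gamma$.

Let $\bar\pi$ be the minimum of $\pi$ on each coset. It is subadditive, it is at most $1/K$ exactly on $\bar A$, and $\bar\pi(\bar r)\ge7/8$. Thus $\bar r\notin\bar A$. Since $\bar A$ generates $\Gamma$, the number $a=|\bar A|-1$ is positive. Kneser's theorem gives $|k\bar A|>ka$, so

$$D=\frac{n}{ka}\ge1.$$

*2. Inequalities for a given $\bar A$.* Consider the polytope of subadditive functions $c:\Gamma\to[0,1]$ with $c(0)=0$ and $c=1$ outside $\bar A$. It has at most $32^a$ vertices. Each member gives a valid inequality, with coefficient $c(\bar y)$ for $y\in H_1$ and coefficient 1 for $y\notin H_1$. The member $\min\{1,K\bar\pi\}$ gives an inequality that is at most $K\pi$. We put the inequalities given by the vertices into our family. It remains to count the possible sets $\bar A$.

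*3. A character that is nearly constant on $\bar A$.* Define $f=\max\{0,1-4\bar\pi\}$ on $\Gamma$, and let $F=\sum_gf(g)$. Since $f\ge1/2$ on $k\bar A$, we have $F\ge ka/2$.

No three elements of the support of $f$ sum to $\bar r$. With $\hat f(\chi)=\sum_gf(g)\overline{\chi(g)}$, this says that $\sum_\chi\hat f(\chi)^3\chi(\bar r)=0$. Parseval's identity gives $\sum_\chi|\hat f(\chi)|^2\le mF$. The trivial character contributes $F^3$ to the first sum, so some non-trivial $\chi$ has

$$|\hat f(\chi)|\ge F^2/m.$$

Let $y\in\bar A$. The differences $f(g+y)-f(g)$ are at least $-4/K$ and sum to zero. Their absolute values therefore sum to at most $8m/K$, and so $|\chi(y)-1|\,|\hat f(\chi)|\le8m/K$. Hence

$$\bar A\subseteq X=\{g\in\Gamma\mid|\chi(g)-1|\le\theta\},\qquad\text{where }\theta=32D^2/K.$$

Let $\chi$ have order $s$. For $|j|\le s/2$, the $j$-th power of the standard primitive $s$-th root of unity is at distance at least $4|j|/s$ from 1. Since $\bar A$ generates $\Gamma$, it contains an element with $\chi(y)\ne1$, so $\theta\ge4/s$. Thus $\chi$ takes at most $1+\theta s/2\le\theta s$ values on $X$, and

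$$|X|\le\theta m\le32D^2n/K\le4D^3a.$$

*4. Counting.* The set $X$ is determined by $(H_1,H_0,\chi,a)$, and there are at most $n^3(n-1)$ such quadruples. Each allows at most $\binom{|X|}{a}\le(4eD^3)^a$ sets $\bar A$. So each contributes at most

$$(128eD^3)^a=\exp\left(\frac nk\cdot\frac{\ln(128e)+3\ln D}{D}\right)\le e^{7n/k}$$

inequalities. The whole family has at most $n^4e^{112n/K}$ members, and lemma 2.3 applies. □

**Corollary 3.3.** *Let $\gcd(n,r)=1$. Then $\nu(P(C_{n,r}),K)=2^{\Theta(n/K)}$, uniformly for $1\le K\le\beta n/\ln n$. For fixed $b$, every family of at most $n^b$ valid inequalities has gap $\Omega(n/\log n)$. Some family of at most $n^{117}$ facets has gap at most $n/\ln n$.*

*Proof.* In the stated range, $n^5\le e^{5\beta n/K}$, so theorems 3.1 and 3.2 give the first claim. For the second, use theorem 3.1 with $K$ a sufficiently small multiple of $n/\ln n$. For the third, use theorem 3.2 with $K=n/\ln n$. □

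For comparison, let $n$ be prime. Every item has a multiple equal to $r$ among its first $n-1$ multiples, so every facet has $\pi(y)\ge1/(n-1)$ for $y\neq0$. The mixed integer cut has coefficients at most 1, so it has gap at most $n-1$ by itself.

### 3.3. Seeds and mappings

**Corollary 3.4.** *Let $\gcd(n,r)=1$. The family of all facets of $P(C_{n,r})$ obtained from the seeds in table B.1 of [2], by any sequence of the mappings in that table, has gap $\Omega(n/\log^2n)$.*

*Proof.* Let $g(n)$ count the group facets of order $n$ obtained in this way, over all right-hand sides. No mapping starts from a covering facet, and each of the other seeds has at most two parameters besides its size. Apart from a final automorphism, a facet of order $n$ arises in one of three ways:

- it is a seed, or a tilt of a knapsack seed;
- it comes from a group facet of order at most $\lceil n/2\rceil$, by *homo*, or by *cyc* or *cyc0* followed by a tilt;
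- it is a *0lifting* of facets of orders $d$ and $n/d$, where $1<d<n$.

Each way involves polynomially many choices of parameters. Hence, for an absolute constant $b$,

$$g(n)\le n^b\Big(1+\max_{d\le\lceil n/2\rceil}g(d)+\max_{d\mid n,\ 1<d<n}g(d)g(n/d)\Big).$$

Take logarithms to base 2. For $n\ge3$, both $\log^2\lceil n/2\rceil$ and $\log^2d+\log^2(n/d)$ are at most $\log^2n-\frac12\log n$. Induction gives $g(n)\le2^{O(\log^2n)}$. Now apply theorem 3.1 with $K$ a sufficiently small multiple of $n/\log^2n$. □

## 4. Zero right-hand side

Section 4.1 gives a lower bound that is much smaller than the one in theorem 3.1. Sections 4.2 and 4.3 show that it is nevertheless close to the truth.

### 4.1. Many facets are needed

**Theorem 4.1 (zero lower).** *For all $K\ge1$,*

$$\ln\nu(P(C_{n,0}),K)\ge\frac{n^{1/(9K)}-2}{32}.$$

*Proof.* Put $L=\lceil8K\rceil\le9K$. If $n^{1/L}\le2$ there is nothing to prove, so assume $n>2^L$.

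Let $B$ be a maximal subset of $\{1,\dots,\lfloor(n-1)/L\rfloor\}$ having no integer relation $\sum_{y\in B}\lambda_yy=0$ with $0<\sum|\lambda_y|\le L$. Put $m=|B|$. By maximality, every number $z$ in this range satisfies an equation $\lambda z=\sum_{y\in B}\lambda_yy$ with $1\le\lambda\le L$ and $\sum|\lambda_y|\le L$. Hence

$$\frac{n}{2L}\le\left\lfloor\frac{n-1}{L}\right\rfloor\le L(2m+1)^L.$$

Since $2L^2\le2^L$, we get $m\ge(n^{1/L}-2)/4$.

Take the $m$ pairs $\{y,n-y\}$ with $y\in B$, and choose one item from each. A solution with at most $L$ terms among the chosen items would give a congruence $\sum\lambda_yy\equiv0\pmod n$ with $0<\sum|\lambda_y|\le L$. Its left side has absolute value less than $n$, so it would be an integer relation. Lemma 2.4 now applies. □

### 4.2. Tests

Let $\pi$ be a facet of $P(C_{n,0})$, and put $d(u,v)=\pi(v-u)$. This is a directed distance with values in $[0,1]$. It satisfies $d(u,u)=0$, the triangle inequality, and

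$$d(u,v)+d(v,u)=1\qquad\text{for }u\ne v. \tag{4.1}$$

Property (4.1) is what distinguishes the zero right-hand side. Fix an integer $k\ge2$, and put

$$T=\lceil2k\ln(k+1)\rceil,\qquad\rho=\frac1{8T}.$$

**Definition 4.2.** *A **test** is a pair $(Z,f)$, where $Z\subseteq C_n$ and $f:Z\to[0,1]$ satisfies $f(v)-f(u)\le d(u,v)$ for all $u,v\in Z$. Its **size** is $|Z|$. It **detects** a set $Y$ if $Y\subseteq Z$ and $\max_Yf-\min_Yf\ge\rho$.*

**Lemma 4.3 (tests).** *There is a family of tests, of total size $O(kn^{1+4/k}\log n)$, that detects every set with at least two elements. The implied constant is absolute.*

The proof is in appendix A. It adapts the sampling and ball growing used for directed girth by Chechik, Liu, Rotem and Sidford [6]. The rule for stopping a ball is of the type introduced by Seymour [18].

The tests depend on $\pi$. To reduce them to few possibilities, we will average over translations and then sample characters. For a function $\phi=\sum_\chi b_\chi\chi$ on $C_n$, write $\|\phi\|=\sum_\chi|b_\chi|$. The next lemma is Maurey's sampling argument [17].

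**Lemma 4.4.** *For $M\ge1$ there is a set of $\exp(O(M^2\log^2n))$ real functions on $C_n$ such that every real $\phi$ with $\|\phi\|\le M$ differs everywhere by less than $1/2$ from one of them.*

*Proof.* Such a $\phi$ is a convex combination of the at most $4n$ functions $\pm2M\operatorname{Re}\chi$ and $\pm2M\operatorname{Im}\chi$. Average $N=\lceil32M^2\ln(4n)\rceil$ independent samples from this combination. At each point, the error is $1/2$ or more with probability at most $2e^{-N/(32M^2)}\le1/(2n)$. So some average works at every point, and there are at most $(4n)^N$ averages. □

### 4.3. Inequalities from tests

**Theorem 4.5 (zero upper).** *For all $K\ge2$,*

$$\ln\nu(P(C_{n,0}),K)=O\big(n^{640(\ln K)/K}\log^{17}n\big),$$

*with an absolute implied constant.*

*Proof.* We first prove that, for every integer $k\ge2$,

$$\ln\nu(P(C_{n,0}),16T)=O(k^8n^{8/k}\log^9n). \tag{4.2}$$

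Given a facet $\pi$, take the tests of lemma 4.3. Their total size is at most $\Lambda n$, where $\Lambda=O(kn^{4/k}\log n)$ does not depend on $\pi$. Put $Q=2(\ell+1)/\rho$, which is an integer. For each test $(Z,f)$, write $F=\lfloor Qf\rfloor$. For $j=1,\dots,Q+1$, define

$$\phi_j(y)=\frac{\ell}{n}\sum_{(Z,f)}\big|\{u\mid u,u+y\in Z,\ F(u+y)-F(u)\ge j\}\big|.$$

Note that $\phi_{Q+1}=0$.

*1. There are few possibilities.* For sets $U,U'\subseteq C_n$, the function $y\mapsto\frac1n|\{u\in U\mid u+y\in U'\}|$ has norm at most $\sqrt{|U||U'|}/n$, by Cauchy–Schwarz and Parseval. Splitting each test according to the value of $F(u)$ gives

$$\|\phi_j\|\le M=\ell(Q+1)\Lambda.$$

For $j\le Q$, choose $\psi_j$ from the set in lemma 4.4 with $|\psi_j-\phi_j|<1/2$. Let $J(y)$ be the largest $j$ with $\psi_j(y)\ge1/2$, or zero if there is none. For each item $y$, put

$$c(y)=\frac{\max\{0,J(y)-1\}}{\ell+1}.$$

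The function $c$ is determined by $\psi_1,\dots,\psi_Q$. Since $Q=O(k^2\log n)$, the logarithm of the number of possible functions $c$ is $O(QM^2\log^2n)=O(k^8n^{8/k}\log^9n)$.

*2. The coefficients are small.* If $J(y)\ge1$, then $\phi_{J(y)}(y)>0$. So $F(u+y)-F(u)\ge J(y)$ for some test and some $u$. By the definition of a test, $J(y)-1<Q\pi(y)$. Hence $c\le(2/\rho)\pi=16T\pi$.

*3. The function $c$ is short-valid.* Let $y_1,\dots,y_h$ be a solution with $h\le\ell$. Let $s_0=0,s_1,\dots,s_h=0$ be its partial sums. Call $u$ *bad for $i$* if some test contains both $u+s_{i-1}$ and $u+s_i$ and has

$$F(u+s_i)-F(u+s_{i-1})>J(y_i).$$

The choice of $J$ gives $\phi_{J(y_i)+1}(y_i)<1$, so fewer than $n/\ell$ elements are bad for $i$. Thus some $u$ is bad for no $i$.

The set $\{u+s_0,\dots,u+s_h\}$ has at least two elements, so some test detects it. Follow the closed walk from a point where this test is smallest to a point where it is largest. The $i$-th step increases $F$ by at most $J(y_i)$, and so

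$$\sum_iJ(y_i)\ge Q\rho-1=2\ell+1.$$

Therefore $\sum_ic(y_i)\ge1$. Lemmas 2.6 and 2.3 now give (4.2).

Finally, let $K\ge2$. If $K\ge80\ln K$, take

$$k=\min\left\{\left\lfloor\frac{K}{40\ln K}\right\rfloor,\ \lceil\log_2n\rceil+1\right\}.$$

Then $16T\le40k\ln(k+1)\le K$, $k=O(\log n)$, and $n^{8/k}\le\max\{n^{640(\ln K)/K},2^8\}$. The theorem follows from (4.2). If $K<80\ln K$, the claimed bound exceeds $n$ in order of magnitude. In that case, lemmas 2.5 and 2.3 applied to the polytope in theorem 2.1(2) give $\nu\le n\,32^n$, which suffices. □

**Corollary 4.6.** *For $n\geq 8$, some family of $\exp(\log^{O(1)}n)$ facets of $P(C_{n,0})$ has gap at most $\ln n$. For fixed $b$, every family of at most $\exp(\ln^bn)$ facets has gap $\Omega(\log n/\log\log n)$.*

*Proof.* Put $K=\ln n$ in theorem 4.5. In theorem 4.1, let $K$ be a sufficiently small multiple of $\ln n/\ln\ln n$. □

## 5. Knapsack cover facets

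For the covering polyhedron, every fixed accuracy is reached with polynomially many facets. The degree of the polynomial is of order $1/\varepsilon$ because a facet can have that many significant jumps, and each must be located exactly.

### 5.1. Facets with coefficients $1,\dots,g$

The lower bound uses inequalities of the *allG* type introduced in section 7.4 of [2]. We verify their validity directly.

**Theorem 5.1 (cover lower).** *For fixed $0<\varepsilon\le1$ and all sufficiently large $n$,*

$$\nu(P(G_n),1+\varepsilon)\ge n^{1/(8\varepsilon)-1}.$$

*Proof.* We may assume $\varepsilon<1/8$. Put

$$k=\left\lfloor\frac1{4\varepsilon}\right\rfloor-1,\qquad g=2k+2,\qquad w=\left\lfloor\frac{n}{4(k^2+1)}\right\rfloor,\qquad\gamma=\frac1{8g^2}.$$

Then $\varepsilon\le1/(2g)$. Let $a_0=0$. For $i=1,\dots,k$, choose $a_i$ independently and uniformly from the $w$ integers in $[i^2w,(i^2+1)w)$. These numbers increase, $a_k<n/4$, and $a_i+a_j\le a_{i+j}$ whenever $i+j\le k$.

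Define $\kappa_i=a_i$ and $\kappa_{g-1-i}=n-1-a_i$ for $0\le i\le k$. This increasing sequence satisfies

$$\kappa_i+\kappa_j\le\kappa_{i+j}\qquad\text{for }i+j\le g-1.$$

For $i+j\le k$ this was just noted. For $i,j\le k<i+j$ it follows from $2a_k\le n-1-a_k$. For $i\le k<j$, write $j=g-1-j'$; the claim is then $a_i+a_{j'-i}\le a_{j'}$.

Put $\sigma(y)=i$ for $\kappa_{i-1}<y\le\kappa_i$, and $\sigma(n)=g$. A list of items with total $\sigma$-value at most $g-1$ has sum at most $\kappa_{g-1}=n-1$. So $\sigma x\ge g$ holds on $P(G_n)$.

With $e_y$ denoting a unit vector, consider

$$x^a=\frac12e_1+\frac1k\sum_{i=1}^k\left(e_{a_i}+e_{n-1-a_i}\right).$$

We have $\sigma x^a=g-1/2$ and $(1+\varepsilon)(1-1/(2g))<1-\gamma$. Hence $(1+\varepsilon)x^a/(1-\gamma)\notin P(G_n)$. Every $(1+\varepsilon)$-approximation by facets must therefore contain a facet $\pi$ with $\pi x^a<1-\gamma$.

Fix a facet $\pi$, and put $\Delta(y)=\pi(y+1)-\pi(y)$. Theorem 2.1(3) gives $0\le\Delta(y)\le\pi(1)$ and

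$$\pi x^a=1+\frac{\pi(1)}2-\frac1k\sum_{i=1}^k\Delta(a_i).$$

If this is less than $1-\gamma$, then $\Delta(a_i)>\gamma$ for more than $k/2$ indices $i$. At most $1/\gamma$ items have $\Delta(y)>\gamma$. For large $n$, the probability that $\pi x^a<1-\gamma$ is thus at most $2^k(\gamma w)^{-k/2}$.

So at least $2^{-k}(\gamma w)^{k/2}$ facets are needed. This is a constant multiple of $n^{k/2}$, and $k/2>1/(8\varepsilon)-1$. □

*Example 5.2.* For $n=8$ and $k=1$, the formula for $\sigma$ with $a_1=1$ and $a_1=2$ gives

$$(1,2,2,2,2,2,3,4)\qquad\text{and}\qquad(1,1,2,2,2,3,3,4).$$

These are the facets V22 and V21 in table B.5 of [2].

### 5.2. Rounding between jumps

**Theorem 5.3 (cover upper).** *For fixed $0<\varepsilon\le1$ and all sufficiently large $n$,*

$$\nu(P(G_n),1+\varepsilon)\le n^{1/\varepsilon+3}.$$

*Proof.* Define $\delta$ and $\gamma>0$ by $1/\delta=1/\varepsilon+3/2$ and $\delta+2\gamma=\varepsilon/(1+\varepsilon)$. Implied constants in this proof may depend on $\varepsilon$.

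Given a facet $\pi$, divide the items into the intervals on which $\lfloor\pi(y)/\delta\rfloor$ is constant. There are at most $n^{1/\delta}$ possible divisions. Let $y^+$ be the largest item in the interval containing $y$.

Split each interval into classes. Its largest item forms one class, and the other classes are the sets on which $\lfloor\log_{1+1/\ell}(y^+-y)\rfloor$ is constant. There are $O(\log^2n)$ classes in all. If $y^-$ is the least item in the class of $y$, then

$$y-y^-\le(y^+-y)/\ell.$$

Let $y_1,\dots,y_h$ be a solution with $h\le\ell$, ordered so that $y_1$ has the largest value of $y^+-y$. Then $y_1^+,y_2^-,\dots,y_h^-$ is also a solution. Since $\pi(y_1^+)<\pi(y_1^-)+\delta$, it follows that

$$\sum_i\pi(y_i^-)>1-\delta.$$

Let $b(y)$ be $\pi(y^-)$ rounded down to the set consisting of zero and those numbers $(1+\gamma)^{-j}$, $j=0,1,\dots$, that are at least $\gamma/\ell$. Then $b\le\pi$ and $b(y)\ge\pi(y^-)/(1+\gamma)-\gamma/\ell$. Hence

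$$\sum_ib(y_i)\ge1-\delta-2\gamma=\frac1{1+\varepsilon}.$$

So $c=(1+\varepsilon)b$ is short-valid and is at most $(1+\varepsilon)\pi$.

The function $b$ is non-decreasing, is constant on classes, and takes its values in a fixed set of size $O(\log\log n)$. For a given division into intervals there are therefore $\exp(O((\log\log n)^2))=n^{o(1)}$ possibilities for $b$. Lemmas 2.6 and 2.3 give $\nu\le n^{1/\varepsilon+5/2+o(1)}$. □

## A. Proof of the test lemma

### A.1. Carving

Put $\eta=1/k$, and recall that $T\rho=1/8$. Let $W\subseteq C_n$ be non-empty. Let $e$ be a non-negative function on $W\times W$ with $e(v,v)=0$. We *carve $W$ by $e$* as follows.

Start with $W_1=W$. While $W_a$ is non-empty, choose a *center* $v_a\in W_a$ and put

$$O_t=\{u\in W_a\mid e(v_a,u)\le t\rho\},\qquad\lambda_t=\ln\frac{n^\eta|W|}{|O_t|}.$$

All the numbers $\lambda_t$ lie between $\eta\ln n$ and $(1+\eta)\ln n$. Since $(1+\eta)^T\ge k+1=(1+\eta)/\eta$, there is a $t_a\in\{0,\dots,T-1\}$ with $\lambda_{t_a}\le(1+\eta)\lambda_{t_a+1}$.

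Call $B_a=O_{t_a}$ a *core* and $B_a^+=O_{t_a+1}$ a *piece*, and set $W_{a+1}=W_a\setminus B_a$. The choice of $t_a$ says that $|B_a^+|^{1+\eta}\le|B_a|(n^\eta|W|)^\eta$. The cores partition $W$, so

$$\sum_a|B_a^+|^{1+\eta}\le n^{\eta^2}|W|^{1+\eta}. \tag{A.1}$$

Every $u\in B_a^+$ satisfies $e(v_a,u)\le1/8$.

### A.2. One round

Let $Z\subseteq C_n$ have at least two elements. We construct tests and subsets $Z''\subseteq Z$ with two properties:

- each $Z''$ has at most $\max\{1,n^{-\eta}|Z|\}$ elements;
- every non-empty $Y\subseteq Z$ is either detected or contained in some $Z''$.

*1. Sampling.* Choose $w_1,\dots,w_m$ independently and uniformly from $Z$, where $m=\lceil12n^\eta\ln n\rceil$. For $v\in Z$, let $X_v$ be the set of $u\in Z$ such that

- $d(v,u)\le1/8$, and
- $d(u,w_j)<1/2$ for every $j$ with $d(v,w_j)\le1/8$.

We claim that, for some choice of the sample, every $X_v$ has at most $\max\{1,n^{-\eta}|Z|\}$ elements.

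Fix $v$ and reveal the sample one point at a time. Suppose that the current set $X$ exceeds this bound. If the next point $w$ lies in $X$, it removes every $u\in X$ with $d(u,w)\ge1/2$. By (4.1), at least $|X|(|X|-1)/2\ge|X|^2/4$ ordered pairs $(u,w)$ in $X$ have this property. The expected number of points removed is therefore at least

$$\frac{|X|^2}{4|Z|}\ge\frac{n^{-\eta}}4|X|.$$

So the random variable that equals $|X|$ while the bound is exceeded, and zero afterwards, has final expectation at most $n(1-n^{-\eta}/4)^m\le n^{-2}$. A union bound over $v$ proves the claim.

Fix such a sample. Add the $m$ tests $(Z,f_j)$ with $f_j(u)=1-d(u,w_j)$. They are tests by the triangle inequality.

*2. First carving.* Carve $Z$ by the pseudometric

$$e(u,v)=\max_j|d(u,w_j)-d(v,w_j)|.$$

Suppose $Y\subseteq Z$ is not detected in step 1. Then $e<\rho$ on $Y\times Y$. If $B_a$ is the first core that meets $Y$, then $Y\subseteq W_a$, and hence $Y\subseteq B_a^+$. So $Y$ lies in a piece $Z'$. Every such piece has $e$-diameter at most $1/4$.

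*3. Second carving.* Carve each $Z'$ by $d$. The resulting pieces are the sets $Z''$. Let $Z''$ have center $v$, and let $u\in Z''$. Then $d(v,u)\le1/8$. Whenever $d(v,w_j)\le1/8$, we also have $d(u,w_j)\le1/8+1/4<1/2$. Thus $Z''\subseteq X_v$, which is the required bound on its size.

*4. Tests for the second carving.* Fix $Z'$, and let its pieces be $B_1^+,\dots,B_s^+$. Halve the index interval $\{1,\dots,s\}$ repeatedly to form a binary tree of intervals, of depth at most $\lceil\log_2n\rceil$. For an interval $E$ in the tree, put

$$Z_E=\bigcup_{a\in E}B_a^+,\qquad f_E(u)=\min_{a\in E}\max\{0,\ d(v_a,u)-t_a\rho\}.$$

At the root, $Z_E=Z'$. For each other $E$, with parent $E'$, add the test $(Z_{E'},f_E)$. These tests have total size at most $2\lceil\log_2n\rceil\sum_a|B_a^+|$.

Suppose $Y\subseteq Z'$ is not detected by them. Let $B_a$ be the first core that meets $Y$, so that $Y\subseteq W_a$. We show by induction down the tree that $Y\subseteq Z_E$ for every $E$ containing $a$.

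Assume $Y\subseteq Z_{E'}$. The function $f_E$ vanishes on $Y\cap B_a$, so $f_E<\rho$ throughout $Y$. For each $u\in Y$ there is thus an index $b\in E$ with $d(v_b,u)<(t_b+1)\rho$. If $u\in W_b$, then $u\in B_b^+$. Otherwise $u\in B_{b'}$ for some $b'$ with $a\le b'<b$, and then $b'\in E$. In both cases $u\in Z_E$.

At the leaf $E=\{a\}$ we obtain $Y\subseteq B_a^+$, as required.

### A.3. The lemma

*Proof of lemma 4.3.* Apply the round to $Z=C_n$, then to every resulting set with at least two elements, and so on. After $j\le k$ rounds, each set has at most $n^{1-j\eta}$ elements. After $k$ rounds only singletons remain, so every set with at least two elements has been detected.

There are at most $2k$ stages of carving. By (A.1), the sum of the $(1+\eta)$-th powers of the sizes of the sets at any stage is at most

$$n^{1+\eta}\,n^{2k\eta^2}=n^{1+3\eta}.$$

The sum of their sizes obeys the same bound. The total size of all tests is therefore at most

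$$k\big(m+2\lceil\log_2n\rceil\big)n^{1+3\eta}=O(kn^{1+4/k}\log n).\qquad□$$

## B. Summary of bounds

Table B.1 lists the bounds on $\ln\nu$. The first row is tight up to a constant factor. In the second row, the exponents differ by a factor of order $\log K$, which we have not been able to remove. In the third, the best constant in front of $1/\varepsilon$ is not determined.

**Table B.1.** Bounds on $\ln\nu(P,K)$

| Polyhedron | Condition | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| $P(C_{n,r})$, $\gcd(n,r)=1$ | $1\le K\le\beta n/\ln n$ | $n/(900K)$ | $112n/K+5\ln n$ | 3.1, 3.2 |
| $P(C_{n,0})$ | $K\ge2$ | $(n^{1/(9K)}-2)/32$ | $O(n^{640(\ln K)/K}\log^{17}n)$ | 4.1, 4.5 |
| $P(G_n)$ | $K=1+\varepsilon$, fixed $0<\varepsilon\le1$, $n$ large | $(\frac1{8\varepsilon}-1)\ln n$ | $(\frac1\varepsilon+3)\ln n$ | 5.1, 5.3 |
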